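\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathcal{Z}}

\title{\LARGE \bf Conditions for Almost Sure Inheritance of Detectability\\ by Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability guarantees for Gaussian process (GP) based moving horizon estimation require the learned model to be exponentially detectable. We study when this follows from mere asymptotic detectability of the unknown system, for states and inputs in compact boxes and unrestricted additive disturbances. For individual systems, asymptotic detectability can be lost under arbitrarily small model errors. We prove that the exceptions have probability zero under an explicit multiscale GP prior, for almost every choice of its scale exponents, in all dimensions with no more outputs than states plus inputs. Almost every detectable sample is then exponentially detectable, and so are all posterior means learned from sufficiently many data with dense, exactly known regression inputs. For the squared exponential prior with almost any hyperparameters, the same holds in three cases: indistinguishable trajectories have bounded overshoot, the sensor satisfies a rank condition, or there are at most two states and at most one more output than inputs. The proofs rest on a necessary and sufficient spectral criterion, which we also evaluate for a batch reactor.
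\end{abstract}

\section{INTRODUCTION}
Robust stability of moving horizon estimation (MHE) is derived from a detectability property, incremental input/output-to-state stability ($\delta$-IOSS) \cite{Sontag1997,Allan2021}. Its asymptotic form is necessary for the existence of any robustly stable estimator. The usual guarantees for a fixed horizon and a quadratic cost need more, namely an exponential form certified by a Lyapunov function with quadratic bounds \cite{Schiller2023}.

When the dynamics are unknown, they can be learned by Gaussian process (GP) regression \cite{Williams2006}. Wolff, Lopez, and M\"uller \cite{Wolff2023} proved practical robust exponential stability of the resulting MHE, assuming that the \emph{learned} model has such a Lyapunov function. They asked whether this is automatic when the \emph{true} system is detectable \cite[Rem.~1]{Wolff2023}. A positive answer has to close two gaps: from the system to the model, and from asymptotic to exponential detectability. The second gap is the harder one, and it also concerns model-based MHE.

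Several lines of work are related. Sufficient conditions for exponential $\delta$-IOSS are available in terms of matrix inequalities \cite{Schiller2023} and small-gain conditions \cite{Gatke2026}. Detectability of the linearization is known to be necessary for exponential observers \cite{Sanfelice2012,Andrieu2016}. Observability is generic if there are more outputs than inputs \cite{Takens1981,Gauthier1996,Ammar2005}. In $\delta$-IOSS, however, the $n$ disturbances act as further inputs, so that with $m$ inputs and $p$ outputs this count would require $p>n+m$. For $p\le n+m$, there are open sets of detectable and of undetectable systems. We are not aware of an earlier result on how many systems in this regime are detectable without being exponentially detectable.

This work makes three contributions. First, we characterize the assumption of \cite{Wolff2023} by detectability together with a spectral condition. Second, we show that under GP priors the spectral condition almost surely follows from detectability, which answers the above question with probability one. For a multiscale prior with almost any scale exponents, this holds whenever $p\le n+m$. For the squared exponential prior with almost any hyperparameters, it holds under any one of three side conditions. Third, for $C^2$ systems with $p\le n+m$, we prove a zero--one law which shows that detectability is $C^1$-robust exactly if it is exponential.

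Section~\ref{sec:pre} describes the setting and Section~\ref{sec:crit} the spectral criterion. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:ex} treats an example, and Section~\ref{sec:con} concludes. The proofs are collected in the appendix.

\section{PRELIMINARIES AND SETTING}
\label{sec:pre}
Euclidean norms and their induced norms are written as $|\cdot|$. We consider
\begin{subequations}\label{sys}
\begin{align}
x(t+1)&=f(x(t),u(t))+w(t),\\
y(t)&=h(x(t),u(t))+v(t),
\end{align}
\end{subequations}
with $n\ge1$ states, $m\ge0$ inputs, and $p\ge1$ outputs. States and inputs lie in compact boxes $\X$ and $\U$ with nonempty interior. We set $z=(x,u)$, $\Z=\X\times\U$, $d=n+m$, and $q=n+p$. A system is identified with the $C^1$ map $F=(f,h)$ with values in $\R^q$, and
\[
A=\partial_xf,\quad C=\partial_xh,\quad J=\partial_xF,\quad \|F\|_1=\max_{\Z}|J|.
\]
For $x,\tilde x\in\X$ and $u\in\U$, we abbreviate $e=x-\tilde x$ and $\Delta f=f(x,u)-f(\tilde x,u)$, and similarly $\Delta h$. The sum $z+e$ means $(x+e,u)$.

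A \emph{hidden chain} of length $T$ consists of pairs $(x_t,\tilde x_t)\in\X^2$, $0\le t\le T$, and inputs $u_t\in\U$ with
\[
e_{t+1}=\Delta f_t,\qquad \Delta h_t=0,\qquad 0\le t<T.
\]
These are the pairs of trajectories of (\ref{sys}) that share $u$, $w$, $v$, and $y$. As in \cite[Ass.~1]{Wolff2023}, the common disturbance $w$ is unrestricted.

\begin{definition}\label{def:det}
$F$ is \emph{detectable} if the supremum of $|e_T|$ over all hidden chains of length $T$ tends to zero as $T\to\infty$. It has \emph{bounded overshoot} if there is $K$ such that $|e_T|\le K|e_0|$ for all hidden chains of all lengths.
\end{definition}

\begin{definition}\label{def:lyap}
A function $W:\R^n\times\R^n\to\R$ is a \emph{$\delta$-IOSS Lyapunov function} for $F$ if there are $\eta\in(0,1)$ and $\alpha_1,\alpha_2,\sigma\in\mathcal K_\infty$ such that $\alpha_1(|e|)\le W(x,\tilde x)\le\alpha_2(|e|)$ everywhere and
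\begin{multline}\label{lyap}
W(f(x,u)+w,f(\tilde x,u)+\tilde w)\\
\le\eta W(x,\tilde x)+\sigma(|w-\tilde w|)+\sigma(|\Delta h|)
\end{multline}
for all $x,\tilde x\in\X$, $u\in\U$, and $w,\tilde w\in\R^n$. We call $F$ \emph{exponentially detectable} if this is possible with $\alpha_i(s)=c_is^2$ and $\sigma(s)=s^2$.
\end{definition}

Any $\delta$-IOSS Lyapunov function implies detectability. Exponential detectability is \cite[Ass.~1]{Wolff2023}, since scaling $W$ accommodates any positive definite weights in the supply rate.

We place independent zero-mean GP priors on the components $F_1,\dots,F_q$ and consider two kernels. The \emph{squared exponential (SE) prior} has
\begin{equation}\label{se}
k_i^{\rm SE}(z,z')=\sigma_i^2\exp\big(-\tfrac12(z-z')^\top\Lambda_i^{-1}(z-z')\big),
\end{equation}
with hyperparameters $\sigma_i>0$ and diagonal $\Lambda_i>0$. The \emph{multiscale prior} has
\begin{equation}\label{ms}
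k_i(z,z')=k_i^{\rm SE}(z,z')+\sum_{j\ge j_0}\ell_j^{2+2a_j}e^{-|z-z'|^2/(2\ell_j^2)},
\end{equation}
where $j_0\ge1$ is arbitrary and
\[
\ell_j=2^{-j!},\qquad a_j\in[\bar a/2,\bar a],\qquad \bar a=1/(20q).
\]
``Almost every'' sequence $(a_j)$ refers to the product of the uniform distributions. Samples of (\ref{ms}) are $C^1$. They are SE samples plus a field whose $C^1$ norm on $\Z$ tends to zero as $j_0\to\infty$.

\begin{assumption}\label{ass:data}
The true system $F$ is a sample of the prior. The regression inputs $z^1,z^2,\dots$ form a known deterministic sequence that is dense in $\Z$. The regression outputs are $F(z^i)+\varepsilon^i$, where the $\varepsilon^i$ are i.i.d.\ centered Gaussian with known diagonal covariance and independent of $F$.
\end{assumption}

The learned model $F_N=(f_N,h_N)$ is the posterior mean given the first $N$ data points.

\section{A CRITERION FOR EXPONENTIAL DETECTABILITY}
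\label{sec:crit}
We next define the infinitesimal counterpart of a hidden chain. For $R\ge0$, an \emph{$R$-word} of length $T$ consists of $z_0,\dots,z_{T-1}\in\Z$ and $\xi_0,\dots,\xi_T\in\R^n$ with
\begin{equation}\label{word}
|J(z_t)\xi_t-(\xi_{t+1},0)|\le R|\xi_t|,\qquad 0\le t<T.
\end{equation}
A \emph{word} is a $0$-word, i.e., $\xi_{t+1}=A(z_t)\xi_t$ and $C(z_t)\xi_t=0$. Let $g_T(R)$ be the largest $|\xi_T|$ among the $R$-words with $|\xi_0|=1$, and zero if there are none. This sequence is submultiplicative, so that
\[
\rho_R(F)\coloneqq\lim_{T\to\infty}g_T(R)^{1/T}=\inf_{T\ge1}g_T(R)^{1/T}.
\]
The number $\rho\coloneqq\rho_0$ is a joint spectral radius \cite{Rota1960} restricted to the directions that the sensor does not see. By compactness, $g_T$ and hence $\rho_R$ are upper semicontinuous with respect to $\|\cdot\|_1$. Moreover, (\ref{word}) gives
\begin{equation}\label{compare}
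\rho(F)\le\rho_R(F')\quad\text{if }\|F-F'\|_1\le R.
\end{equation}

\begin{theorem}\label{thm:crit}
A $C^1$ system $F$ is exponentially detectable if and only if it is detectable and $\rho(F)<1$. In this case, if $W$, $\eta$, $c_1$ certify exponential detectability of $F$, then $W/2$ and $(1+\eta)/2$ certify it for every $F'$ with $\|F'-F\|_1^2\le c_1(1-\eta)/8$.
\end{theorem}

The proof is given in Appendix~\ref{app:crit}. It combines a compactness argument with a converse Lyapunov construction of the type used in \cite{Allan2021}. The second assertion is a standard perturbation estimate.

\begin{remark}\label{rem:ex}
The condition $\rho<1$ is not redundant. Let $\X=[-\frac12,\frac12]$. The system $f=2x$, $h=x^3$ has the $\delta$-IOSS Lyapunov function $W=|e|$, because $|e|^3\le4|\Delta h|$. Nevertheless $\rho=2$. The system $f=x-x^3$, $h=0$ is detectable with $\rho=1$. Both have bounded overshoot.
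\end{remark}

\section{ALMOST SURE INHERITANCE}
\label{sec:main}
Our main results concern the following four statements.
\begin{itemize}
\item[(i)] $F$ is detectable.
\item[(ii)] $F$ has a $\delta$-IOSS Lyapunov function.
\item[(iii)] $F$ is exponentially detectable.
\item[(iv)] There is $N_0$ such that all $F_N$ with $N\ge N_0$ are exponentially detectable with the same $W$ and $\eta$.
\end{itemize}
The question of \cite{Wolff2023}, for large data sets, is whether (ii) implies (iv).

\begin{theorem}\label{thm:ms}
Let $p\le n+m$, and let Assumption~\ref{ass:data} hold for the multiscale prior (\ref{ms}) with arbitrary fixed $\sigma_i$, $\Lambda_i$, and $j_0$. For almost every sequence $(a_j)$, statements (i)--(iv) are equivalent with probability one.
\end{theorem}

The proof is given in Appendix~\ref{app:ms}. A fine layer of the prior contains, close to every point, a small patch with almost any prescribed small Jacobian. The disturbance can move a pair of trajectories from one such patch to the next. If the coarser layers have approximate words that do not decay, this produces exact hidden chains that do not decay. The amplitude of the layer therefore decides between undetectability and $\rho<1$, except in a narrow window. Prescribing derivatives along an orbit is the idea behind Franks' lemma \cite{Franks1971}. Here the random field supplies these derivatives for all words at once.

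Samples of the SE prior are analytic and contain no such patches, so a different argument is needed. We call the sensor \emph{regular} if the $p\times d$ matrix $\partial_z(C(z)\xi)$ has rank $p$ whenever $z\in\Z$, $\xi\ne0$, and $C(z)\xi=0$. For $p=1$, it suffices that $\partial_x^2h$ is nonsingular on $\Z$.

\begin{theorem}\label{thm:se}
Let Assumption~\ref{ass:data} hold for the SE prior (\ref{se}). For Lebesgue almost all hyperparameters, with probability one, statements (i)--(iv) are equivalent whenever at least one of the following conditions holds:
\begin{itemize}
\item[(a)] $F$ has bounded overshoot;
\item[(b)] the sensor is regular;
\item[(c)] $n\le2$ and $p\le m+1$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:se}. Its central step shows that, almost surely, the equations defining a nonvanishing word have full rank for every length, even if the word revisits points.

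\begin{remark}
Conditions (a) and (b) allow any state dimension. Condition (a) holds if $F$ has a $\delta$-IOSS Lyapunov function with $\alpha_2(s)\le\alpha_1(Ks)$ for some $K$, whatever its supply rate. Condition (c) covers all planar single-output systems, and thus the prior and the dimensions of the example in \cite{Wolff2023}. We have not been able to remove the side conditions for the SE prior in general.
\end{remark}

The next result shows that the exceptional systems do lose detectability under small model errors. Let $G:\R^d\to\R^q$ have independent centered GP components with kernel $e^{-|z-z'|^2/2}$, and let
\begin{equation}\label{layer}
E_{\ell,a}(z)=\ell^{1+a}G(z/\ell),\qquad 0<a\le\bar a.
\end{equation}
As $\ell\to0$, this field tends to zero in $C^1(\Z)$ in probability.

\begin{theorem}\label{thm:01}
Let $p\le n+m$, let $F\in C^2$ be detectable, and let $\ell\to0$ with $a\in(0,\bar a]$ fixed. If $F$ is exponentially detectable, then $F+E_{\ell,a}$ is exponentially detectable with probability tending to one. Otherwise, $F+E_{\ell,a}$ is detectable with probability tending to zero. Furthermore, the detectable systems that are not exponentially detectable are nowhere dense in $C^1(\Z)$.
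\end{theorem}

This is also proved in Appendix~\ref{app:ms}. Note that (\ref{layer}) is a prescribed random error; we do not claim that it is the law of $F_N-F$.

Finally, consider the MHE scheme of \cite{Wolff2023} with horizon $M$ and $M_t=\min\{t,M\}$. It minimizes
\begin{multline*}
2\eta^{M_t}|\bar x(t-M_t)-\hat x(t-M_t)|_P^2\\
+\sum_{j=1}^{M_t}2\eta^{j-1}\big(|\bar w(t-j)|^2_{Q^{-1}}+|\bar v(t-j)|^2_{R^{-1}}\big)
\end{multline*}
over the disturbed trajectories of $F_N$ in $\X$ that reproduce the measurements, and returns their last state $\hat x(t)$. Here $|x|_P^2=x^\top Px$ with $P>0$. The matrices $Q$ and $R$ are fixed positive definite matrices plus the posterior variances at the candidate point.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:ms}, or of Theorem~\ref{thm:se} with one of (a)--(c), the following holds almost surely if $F$ is detectable. There are $\eta,\lambda\in(0,1)$, $M$, $K$, and $N_0$ such that, for all $N\ge N_0$, all $t\ge0$, and all trajectories of (\ref{sys}) in $\Z$,
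\begin{multline*}
|\hat x(t)-x(t)|^2\le K\Big(\lambda^t|\hat x(0)-x(0)|^2+\max_\Z|F_N-F|^2\\
+\sum_{j=1}^t\lambda^{j-1}\big(|w(t-j)|^2+|v(t-j)|^2\big)\Big).
\end{multline*}
Moreover, $\max_\Z|F_N-F|\to0$.
\end{corollary}

The proof, in Appendix~\ref{app:cor}, follows \cite{Schiller2023,Wolff2023}. The constants depend on the sample $F$, and no bound on $N_0$ is asserted.

\section{APPLICATION TO A BATCH REACTOR}
\label{sec:ex}
The detectability assumption was left unverified for the example in \cite{Wolff2023}. There, $\X=[0.1,4.5]^2$, $h(x)=c^\top x$ with $c=(1,1)^\top$, and
\[
f(x)=x+0.1\,(k_1x_1^2-k_2x_2)\,(-2,1)^\top,
\]
with $k_1=0.16$ and $k_2=0.0064$. We have $|A|\le1.323$ on $\X$ and, writing $e=(e^1,e^2)$,
\[
c^\top\Delta f=(1+0.1k_2)\,c^\top e-\theta e^1,
\]
where $\theta=0.1(k_1(x_1+\tilde x_1)+k_2)\ge0.00384$.

Let $F'$ be a $C^1$ model with $\|F'-F\|_1\le\epsilon=7\cdot10^{-4}$, and consider one step $e\mapsto e^+$ of a hidden chain of $F'$ with $e\ne0$. Then $|c^\top e|\le\epsilon|e|$, which implies $|e^1|\ge(1-\epsilon)|e|/\sqrt2$. Hence
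\[
|c^\top e^+|\ge(0.00271-2.416\,\epsilon)|e|>1.324\,\epsilon|e|\ge\epsilon|e^+|.
\]
The chain therefore cannot be continued, and the same computation applies to words. Thus $F'$ is detectable with $\rho(F')=0$. By Theorem~\ref{thm:crit}, every model of the reactor with a Jacobian error of at most $7\cdot10^{-4}$ on $\X$ satisfies \cite[Ass.~1]{Wolff2023}.

\section{CONCLUSION}
\label{sec:con}
We showed that asymptotic and exponential detectability differ by one spectral condition. Under a multiscale GP prior with almost any exponents and $p\le n+m$, this condition is almost surely redundant, so detectability of the true system yields the assumption needed for GP based MHE once enough data are available. For the SE prior, we obtained the same for almost all hyperparameters under each of three side conditions.

Open problems include the SE prior without side conditions, bounded disturbance sets, noisy regression inputs, and bounds on the required number of data points.

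\appendix
Throughout, $c$ and $K$ are positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:crit}}
\label{app:crit}
\textbf{Proof:}
\emph{Necessity.} Detectability is immediate from (\ref{lyap}). Given a word with $z_t=(x_t,u_t)$, move each $x_t$ toward the center of $\X$ by the fraction $\sqrt r$, and pair it with its translate by $r\xi_t$. For small $r$, these pairs lie in $\X$. They form two trajectories whose disturbances and outputs differ by $o(r)$. Iterating (\ref{lyap}), dividing by $r^2$, and letting $r\to0$ gives $c_1|\xi_T|^2\le c_2\eta^T|\xi_0|^2$. Hence $\rho\le\sqrt\eta$.

\emph{Sufficiency.} Consider arbitrary sequences $(x_t,\tilde x_t,u_t)\in\X^2\times\U$, $t<T$, with an arbitrary final vector $e_T\in\R^n$. Define the defects $\beta_t=|e_{t+1}-\Delta f_t|+|\Delta h_t|$ and $\beta=\sum_t\beta_t$. With $L=\max\{1,\|F\|_1\}$,
\begin{equation}\label{crude}
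|e_t|\le L^t(|e_0|+\beta).
\end{equation}
Choose $T_1$ with $g_{T_1}(0)<1/2$. There are $r,K_1>0$ such that all sequences of length $T_1$ satisfy
\begin{equation}\label{local}
|e_0|\le r\ \Rightarrow\ |e_{T_1}|\le|e_0|/2+K_1\beta.
\end{equation}
Otherwise, take violating sequences with $r\to0$ and $K_1\to\infty$. By (\ref{crude}), they have $e_0\ne0$ and $\beta=o(|e_0|)$. A subsequence of $(z_t,e_t/|e_0|)$ then converges to a word with $|\xi_0|=1$ and $|\xi_{T_1}|\ge1/2$, which is a contradiction.

By detectability, there is a multiple $T$ of $T_1$ such that $|e_T|\le r/4$ for all sequences of length $T$ with $\beta=0$. By compactness, $|e_T|\le r/2$ whenever $\beta\le\beta_*$, for some $\beta_*\in(0,r/(2K_1)]$. We claim that all sequences of length $T$ satisfy
\begin{equation}\label{glob}
|e_T|\le|e_0|/2+K\beta.
\end{equation}
If $\beta\le\beta_*$ and $|e_0|>r$, this follows from $|e_T|\le r/2$. If $\beta\le\beta_*$ and $|e_0|\le r$, we can iterate (\ref{local}). If $\beta>\beta_*$, it follows from $|e_T|\le L\operatorname{diam}\X+\beta$.

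Concatenating (\ref{glob}) and (\ref{crude}) yields $K\ge1$ and $\lambda\in(0,1)$ with $|e_t|\le K\lambda^t|e_0|+K\sum_{j<t}\lambda^{t-1-j}\beta_j$ for every length $t$. Define
\[
V(e)=\sup\Big\{\lambda^{-t}|e_t|-K\sum_{j<t}\lambda^{-1-j}\beta_j\Big\},
\]
where the supremum is over all sequences of length $t\ge0$ with $e_0=e$. Then $|e|\le V(e)\le K|e|$. Prepending one step to a sequence shows
\[
V(\Delta f+w-\tilde w)\le\lambda V(e)+K(|w-\tilde w|+|\Delta h|).
\]
By Young's inequality, $W=(1-\lambda)V(e)^2/(2K^2)$ satisfies (\ref{lyap}) with $\eta=\lambda$ and $\sigma(s)=s^2$.

\emph{Robustness.} Let $\epsilon=\|F'-F\|_1$. Treating $f'-f$ as part of the disturbance in (\ref{lyap}) bounds $W$ after one step of $F'$ by
\[
(\eta+4\epsilon^2/c_1)W(x,\tilde x)+2|w-\tilde w|^2+2|\Delta h'|^2.
\]
Dividing by two proves the last assertion. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:ms} and~\ref{thm:01}}
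\label{app:ms}
We begin with a reduction that applies to both priors.

\begin{lemma}\label{lem:red}
Under Assumption~\ref{ass:data}, almost surely $F_N\to F$ in $C^1(\Z)$. On this event, (i)--(iv) are equivalent unless $F$ is detectable and $\rho(F)\ge1$.
\end{lemma}

\textbf{Proof:}
$F$ is a Gaussian element of $C^1(\Z)$ and hence Bochner integrable. By the martingale convergence theorem in Banach spaces \cite{Chatterji1968}, its conditional expectations $F_N$ converge almost surely in norm to the conditional expectation given all data. For each $z\in\Z$, averaging the regression outputs along a subsequence of inputs converging to $z$ recovers $F(z)$ almost surely. Thus the limit is $F$. The last assertion of Theorem~\ref{thm:crit}, applied in both directions, gives (iii)$\Leftrightarrow$(iv). The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) always hold, and (i)$\Rightarrow$(iii) holds if $\rho<1$. \hfill$\blacksquare$

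For the rest of this subsection, $p\le d$, and $\R^p$ is identified with the first $p$ coordinates of $\R^d$. We put $\delta=\ell^{1/(8q)}$ and $B=\log(1/\ell)$.

\begin{lemma}\label{lem:patch}
For small $\ell$, the following event $\mathcal E_\ell$ has probability at least $1-\ell$. The derivatives of $G$ of order at most three are bounded by $B$ on $\Z/\ell$. Moreover, for every $z\in\Z$, unit vector $\omega\in\R^n$, and $b\in\R^q$ with $|b|\le1$, there is $z^*\in\Z$ with $|z^*-z|\le\ell^{1/4}$ and $\operatorname{dist}(z^*,\partial\Z)\ge2\ell$ such that
\begin{equation}\label{patch}
|\partial_xG(z^*/\ell+\nu)\,\omega-b-(0,\nu)|\le\delta/4
\end{equation}
for all $\nu\in\R^p$ with $|\nu|\le\delta$.
\end{lemma}

\textbf{Proof:}
Gaussian tail bounds on $O(\ell^{-d})$ unit cubes show that the first property fails with probability at most $K\ell^{-d}e^{-cB^2}$.

For the second, take an $\ell$-net of the triples $(z,\omega,b)$. Its size is polynomial in $1/\ell$. For each net point choose $S=\lfloor c\ell^{-1/4}\rfloor$ sites $z^*\in\Z$ within $\ell^{1/4}/2$ of $z$, at distance at least $2\ell$ from $\partial\Z$ and at least $\ell^{1/2}$ from each other. Write $\Gamma=\partial_xG\,\omega$. Call a site successful if, at $z^*/\ell$,
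\[
|\Gamma-b|\le\delta/16,\qquad\big|\partial_\nu\Gamma-[\,0\ \ I_p\,]^\top\big|\le1/16.
\]
The Gaussian vector $(\Gamma,\partial_\nu\Gamma)$ is nondegenerate, uniformly in $\omega$. A site therefore succeeds with probability at least $c\delta^q=c\ell^{1/8}$.

The covariances between different sites are at most $e^{-1/(4\ell)}$. By Pinsker's inequality, the joint law of the $S$ vectors is within $KSe^{-1/(4\ell)}$ of the product law in total variation. Hence all sites fail with probability at most $\exp(-c\ell^{-1/8})+KSe^{-1/(4\ell)}$. A union bound over the net gives the claimed probability.

For an arbitrary triple, use a successful site of the nearest net point. By Taylor's theorem, the left-hand side of (\ref{patch}) is at most $\delta/8+B\delta^2+(B+1)\ell\le\delta/4$. \hfill$\blacksquare$

\begin{lemma}\label{lem:track}
There is $\ell_*>0$, depending only on $q$ and $\Z$, with the following property. Let $\ell\le\ell_*$, $a\in(0,\bar a]$, $\tau=\ell^a$, and let $\mathcal E_\ell$ hold. Suppose that $J^0=\partial_xF^0$ is bounded by $1/\tau$ and has Lipschitz constant at most $1/\tau$ on $\Z$, and that $\rho_{\tau/4}(F^0)\ge1$. Then no $F$ with
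\begin{equation}\label{ball}
\|F-F^0-E_{\ell,a}\|_1\le\tau\delta/4
\end{equation}
is detectable.
\end{lemma}

\textbf{Proof:}
Since $a\le1/(20q)$ and $q\ge2$, for small $\ell$ we have
\begin{equation}\label{small}
32\delta\le\tau^2,\qquad 8\ell^{1/4}\le\tau^2\delta,\qquad 8B\ell\le\delta.
\end{equation}

\emph{Choice of a word.} For every length $T'$, there is a $\tau/4$-word of $F^0$ with $|\xi_{T'}|\ge|\xi_0|>0$. Keep its points and directions, and increase each ratio $|\xi_{t+1}|/|\xi_t|$ by $\tau/4$. The original ratios are at most $2/\tau$. We thus obtain a $\tau/2$-word with ratios in $[\tau/4,3/\tau]$ and total growth at least $(1+\tau^2/8)^{T'}$. Stop it at a time $T$ at which $|\xi_t|$ is largest. Then $T\to\infty$ as $T'\to\infty$. After rescaling, $|\xi_t|\le|\xi_T|=\ell^2$ for all $t\le T$.

\emph{Tracking.} Starting from $e_0=\xi_0$, we construct a hidden chain of $F$ with
\begin{equation}\label{inv}
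|e_t-\xi_t|\le\tfrac14\tau^2|\xi_t|.
\end{equation}
Suppose (\ref{inv}) holds at some $t<T$. Then
\[
|J^0(z_t)e_t-(\xi_{t+1},0)|\le\tfrac34\tau|\xi_t|\le\tau|e_t|.
\]
Let $z^*$ be the site provided by Lemma~\ref{lem:patch} for $z_t$ and
\[
\omega=\frac{e_t}{|e_t|},\qquad b=\frac{(\xi_{t+1},0)-J^0(z_t)e_t}{\tau|e_t|}.
\]
For $|\nu|\le\delta$, the segment from $z_\nu=z^*+\ell\nu$ to $z_\nu+e_t$ lies in $\Z$. Integrating $J$ along it gives
\begin{equation}\label{step}
F(z_\nu+e_t)-F(z_\nu)=(\xi_{t+1},0)+\tau|e_t|\big((0,\nu)+\varrho(\nu)\big),
\end{equation}
where $\varrho=(\varrho_f,\varrho_h)$ is continuous and $|\varrho|\le\delta$. Indeed, $\varrho$ is a sum of four terms, each of norm at most $\delta/4$. Two come from (\ref{patch}) and (\ref{ball}). The variation of $J^0$ contributes at most $2\ell^{1/4}/\tau^2$, and that of $\partial_xG$ along the segment at most $2B\ell$; see (\ref{small}).

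By Brouwer's theorem, $\nu=-\varrho_h(\nu)$ has a solution with $|\nu|\le\delta$. For this $\nu$, the output component of (\ref{step}) vanishes. Its state component $e_{t+1}$ satisfies
\[
|e_{t+1}-\xi_{t+1}|\le2\tau\delta|\xi_t|\le8\delta|\xi_{t+1}|\le\tfrac14\tau^2|\xi_{t+1}|,
\]
which is (\ref{inv}) at time $t+1$. We obtain arbitrarily long hidden chains with $|e_T|\ge\ell^2/2$. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{thm:ms}:}
Draw the $a_j$ independently and uniformly. Conditionally on them, the prior is the law of $F=F^{\rm SE}+\sum_{j\ge j_0}E_j$, where the layers $E_j=E_{\ell_j,a_j}$ are built from independent copies of $G$. Let $\tau_j,\delta_j,B_j$ be the corresponding parameters, and set
\[
F^{(j)}=F^{\rm SE}+\sum_{j_0\le i<j}E_i,\qquad R_j=\inf\{R:\rho_R(F^{(j)})\ge1\}.
\]
By the Borel--Cantelli lemma, almost surely $\mathcal E_{\ell_j}$ holds for all large $j$. In particular, the series converges in $C^1(\Z)$. Since $\ell_{j+1}=\ell_j^{j+1}$, for all large $j$ we also have
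\begin{gather*}
\|F^{(j)}\|_{C^2}\le\ell_{j-1}^{-2}=\ell_j^{-2/j}\le1/\tau_j,\\
\|F-F^{(j)}-E_j\|_1\le\sum_{i>j}\tau_iB_i\le\ell_j\le\tau_j\delta_j/4,
\end{gather*}
and hence $\|F-F^{(j)}\|_1\le2\tau_jB_j$.

If $R_j<\tau_j/4$ for such a $j$, then $F$ is not detectable by Lemma~\ref{lem:track}. If $R_j>2\tau_jB_j$, then $\rho(F)<1$ by (\ref{compare}). Thus, outside a null set, a detectable $F$ with $\rho(F)\ge1$ must satisfy
\begin{equation}\label{window}
R_j/(2B_j)\le\ell_j^{a_j}\le4R_j
\end{equation}
for all large $j$. But $R_j$ is independent of $a_j$, and (\ref{window}) confines $a_j$ to an interval of length at most $\log(8B_j)/B_j$. The probability of (\ref{window}) therefore tends to zero. By Fatou's lemma, the probability that it holds for all large $j$ is zero. Fubini's theorem and Lemma~\ref{lem:red} complete the proof. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{thm:01}:}
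On $\mathcal E_\ell$, the $C^1$ norm of $E_{\ell,a}$ is at most $2\ell^aB$, which tends to zero. The first assertion thus follows from Theorem~\ref{thm:crit}. If $F$ is detectable but not exponentially detectable, then $\rho(F)\ge1$, and Lemma~\ref{lem:track} applies with $F^0=F$ for small $\ell$.

Finally, every nonempty open subset of $C^1(\Z)$ contains some $F^0\in C^2$. If $\rho(F^0)<1$, then $\rho<1$ on a neighborhood of $F^0$. Otherwise, Lemma~\ref{lem:track} yields an open set of undetectable systems arbitrarily close to $F^0$. In both cases we have found a nonempty open subset on which detectability implies exponential detectability. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:se}}
\label{app:se}
SE samples are analytic. Since the spectral density is positive, distinct partial derivatives at finitely many distinct points are jointly nondegenerate.

We use the following form of Bulinskaya's lemma, cf.\ \cite[Ch.~6]{Azais2009}. Consider a smooth Gaussian vector field whose covariance has rank at least $r$ at every point of a semialgebraic set of dimension $k$. Almost surely, its zero set there has Hausdorff dimension at most $k-r$, and it is empty if $k<r$. To see this, work on a compact piece of a stratum on which $r$ components have a bounded joint density, and cover it by $O(\epsilon^{-k})$ balls of radius $\epsilon$. On the event that the Lipschitz constant is below a fixed bound, each ball contains a zero with probability $O(\epsilon^r)$. We call $k-r$ the \emph{excess}.

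\begin{lemma}\label{lem:rank}
Almost surely, for every $T$, the map
\[
\Phi(z,\xi)=\big(J(z_t)\xi_t-(\xi_{t+1},0)\big)_{0\le t<T}
\]
has a surjective derivative at each of its zeros with $z_t\in\R^d$ and $\xi_0,\dots,\xi_T\ne0$.
\end{lemma}

\textbf{Proof:}
Otherwise, there are multipliers $\psi_t\in\R^q$, not all zero, with
\begin{equation}\label{mult}
J(z_t)^\top\psi_t=\pi_t,\qquad \psi_t^\top\partial_z\big(J(z_t)\xi_t\big)=0,
\end{equation}
where $\pi_{t+1}$ denotes the first $n$ entries of $\psi_t$ and $\pi_0=\pi_T=0$. Passing to a subword, we may assume $\pi_1,\dots,\pi_{T-1}\ne0$ and $|\xi_0|=|\psi_0|=1$. Then all $\psi_t$ are nonzero. Moreover,
\[
\pi_{t+1}^\top\xi_{t+1}=\psi_t^\top J(z_t)\xi_t=\pi_t^\top\xi_t,
\]
so $\pi_t^\top\xi_t=0$ for all $t$.

Consider the first $k$ steps and suppose that $z_0,\dots,z_{k-1}$ are distinct. The variables $z_t,\psi_t$ ($t<k$) and $\xi_t$ ($t\le k$) are subject to the two normalizations and to $\pi_t^\top\xi_t=0$ for $1\le t\le k$. They range over a set of dimension
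\[
k(d+n+q-1)+n-2.
\]
The equations $\Phi_t=0$ and (\ref{mult}) have covariance rank $d+n+q-1$ per step. Indeed, $J\mapsto(J\xi_t,J^\top\psi_t)$ has rank $n+q-1$, and the $d$ equations on second derivatives are independent. The excess is therefore $n-2$.

If all $T$ points are distinct, take $k=T$. The condition $\pi_T=0$ removes $n-1$ dimensions, and the excess becomes negative.

Otherwise, let $k$ be the first index with $z_k=z_s$ for some $s<k$. Note that $\pi_1,\dots,\pi_k\ne0$. There are three cases.

1) $\xi_k$ is parallel to $\xi_s$. This removes $n-1$ dimensions from the variables of the first $k$ steps.

2) $\psi_k$ is parallel to $\psi_s$. By (\ref{mult}), $\pi_k$ is a nonzero multiple of $\pi_s$, so $s\ge1$. The pair $(\pi_k,\xi_k)$ then has $n$ instead of $2n-1$ degrees of freedom, which again removes $n-1$ dimensions.

3) Neither holds. We add step $k$. Its variables satisfy
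\[
\pi_{s+1}^\top\xi_{k+1}=\psi_s^\top J(z_s)\xi_k=\pi_s^\top\xi_k,\qquad\pi_{k+1}^\top\xi_{k+1}=0.
\]
Since $\pi_{s+1}\ne0$ and $\xi_{k+1}\neq0$, the pair $(\xi_{k+1},\psi_k)$ adds $n+q-2$ dimensions. The map
\[
J\mapsto(J\xi_s,J\xi_k,J^\top\psi_s,J^\top\psi_k)
\]
has rank $2n+2q-4$. The $2d$ equations on second derivatives at $z_s$ are independent because $\psi_s$ and $\psi_k$ are. Thus the rank increases by $n+q-3+d$, and the excess is at most $n-1-d$.

The excess is negative in each of these countably many cases. \hfill$\blacksquare$

The next lemma is a Lyapunov--Perron argument. Consider a backward infinite word $(z_t,\xi_t)_{t\le0}$ with $\xi_t\ne0$ and all $z_t$ in a compact subset of $\operatorname{int}\Z$. Put $\omega_t=\xi_t/|\xi_t|$ and $\lambda_t=|\xi_{t+1}|/|\xi_t|$. For sequences $Y_t=(\nu_t,\zeta_t)\in\R^d\times\R^n$ and $t<0$, define
\[
(\mathcal LY)_t=J(z_t)\zeta_t+\partial_z(J(z_t)\omega_t)\nu_t-\lambda_t(\zeta_{t+1},0),
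\]
and let $|Y|_\kappa=\sup_te^{-\kappa t}|Y_t|$.

\begin{lemma}\label{lem:lp}
Suppose that, for some $\kappa>0$, $|\xi_t|\le Ke^{2\kappa t}$ and $\mathcal L$ has a linear right inverse $\mathcal R$ with $|\mathcal Rb|_\kappa\le K|b|_{2\kappa}$. Then the smooth system $F$ is not detectable.
\end{lemma}

\textbf{Proof:}
We seek a hidden chain with base points $z_t+\nu_t$ and increments $e_t=r|\xi_t|(\omega_t+\zeta_t)$. After division by $r|\xi_t|$, its equations read
\[
\int_0^1\!J(z_t+\nu_t+\theta e_t)(\omega_t+\zeta_t)\,d\theta=\lambda_t(\omega_{t+1}+\zeta_{t+1},0).
\]
They have the form $\mathcal LY+\mathcal N(Y)=0$. For small $r$, $Y$, $Y'$, Taylor's theorem gives $|\mathcal N(0)|_{2\kappa}\le Kr$ and
\[
|\mathcal N(Y)-\mathcal N(Y')|_{2\kappa}\le K(r+|Y|_\kappa+|Y'|_\kappa)|Y-Y'|_\kappa.
\]
For small $r>0$, the map $-\mathcal R\mathcal N$ is thus a contraction of a small ball. Its fixed point is a backward infinite hidden chain in $\Z$ with $e_0\ne0$. \hfill$\blacksquare$

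A \emph{growing cycle} is a word in $\operatorname{int}\Z$ with $\xi_0\ne0$ and $\xi_T=\vartheta\xi_0$ for some $|\vartheta|>1$.

\begin{lemma}\label{lem:cycle}
On the event of Lemma~\ref{lem:rank}, a system with a growing cycle is not detectable.
\end{lemma}

\textbf{Proof:}
Doubling the period if necessary, assume $\vartheta>1$, and repeat the cycle. Grouped by periods, $\mathcal L$ has the form $L_0Y_k+L_1Y_{k+1}$ with constant matrices. A nonzero polynomial left null vector of $L_0+sL_1$ would give a finitely supported multiplier, contradicting Lemma~\ref{lem:rank}. Hence the pencil has a rational right inverse.

Choose $\kappa>0$ with $e^{2\kappa T}<\vartheta$ such that this inverse has no pole on $|s|=e^{\kappa T}$. Substituting the shift by one period into its Laurent series gives a right inverse on two-sided sequences that is bounded in $|\cdot|_\kappa$. Extend one-sided data by zero and restrict the solution. Since $|b|_\kappa\le|b|_{2\kappa}$ on $t\le0$, Lemma~\ref{lem:lp} applies. \hfill$\blacksquare$

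\textbf{Proof of Theorem~\ref{thm:se}:}
\emph{Step 1: scaling.} We have $\rho(sf,h)=s\rho(f,h)$, which equals one for at most one $s>0$. Next, let $\Z_s$ be the box $\Z$ dilated by $s$ about its center $z_c$. The radius $\rho(F;\Z_s)$ is monotone in $s$ and hence continuous at all but countably many $s$. It equals the radius of $z\mapsto F(z_c+s(z-z_c))/s$ on $\Z$.

Both scalings map SE priors to SE priors and act as translations on the logarithms of the hyperparameters. By Fubini's theorem, for almost all hyperparameters, almost surely
\[
\rho(F)\ne1,\qquad\rho(F)=\sup_{s<1}\rho(F;\Z_s).
\]
By Lemma~\ref{lem:red}, it remains to exclude that $F$ is detectable, satisfies one of (a)--(c), and has $\rho(F;\Z')>1$ for a box $\Z'\subset\operatorname{int}\Z$.

\emph{Step 2: condition (a).} There are words in $\Z'$ with arbitrarily large $|\xi_T|/|\xi_0|$. Replace $J(z_t)\xi_t$ in $\Phi$ by $(F(z_t+r\xi_t)-F(z_t))/r$, which extends smoothly to $r=0$. By Lemma~\ref{lem:rank} and the implicit function theorem, each such word continues to a zero of this map for small $r>0$. The zero is a hidden chain with $e_t=r\xi_t(r)$, and $|e_T|/|e_0|\to|\xi_T|/|\xi_0|$ as $r\to0$. This contradicts (a).

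\emph{Step 3: an ergodic measure.} Consider two-sided sequences of points $z_t\in\Z'$ and lines $\omega_t\subset\R^n$ with $C(z_t)\omega_t=0$ and $A(z_t)\omega_t\subset\omega_{t+1}$. They form a compact shift-invariant set. Representing lines by unit vectors, put $\lambda_t=|A(z_t)\omega_t|$.

The empirical measures of maximizing words of increasing length accumulate at an invariant measure on this set. The function $\log\lambda_0$ is upper semicontinuous and bounded above, so its integral is at least $\log\rho(F;\Z')>0$. Hence some ergodic component $\mu$ has $\chi\coloneqq\int\log\lambda_0\,d\mu>0$. In particular, $\log\lambda_0$ is $\mu$-integrable. By Birkhoff's theorem, a typical sequence defines a word with $|\xi_t|=e^{\chi t+o(|t|)}$ and $\lambda_t=e^{o(|t|)}$.

\emph{Step 4: condition (b).} The matrices $D_t=\partial_z(C(z_t)\omega_t)$ have uniformly bounded Moore--Penrose right inverses $D_t^+$. Use them to solve the output rows of $\mathcal LY=b$ for $\nu_t$. The state rows become $\zeta_{t+1}=M_t\zeta_t+b_t'$, where $|b'_t|\le K|b_t|/\lambda_t$ and
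\[
M_t=\lambda_t^{-1}\big(A(z_t)-\partial_z(A(z_t)\omega_t)D_t^+C(z_t)\big).
\]
This is a matrix cocycle over an invertible ergodic system, and $\log^+|M_0|$ is integrable.

We use the tempered form of the multiplicative ergodic theorem for such cocycles \cite{Dragicevic2018,Backes2019}, in which $M_t$ may be singular. Let $M(t,s)$ be the transition matrix. If $\kappa'$ is not a Lyapunov exponent and $\epsilon>0$, then along almost every orbit there are invariant projections $\Pi_s$, with the cocycle invertible on their kernels, such that
\[
\mathcal G(t,s)=\begin{cases}M(t,s)\Pi_s,&t\ge s,\\-M(t,s)(I-\Pi_s),&t<s,\end{cases}
\]
satisfies $|\mathcal G(t,s)|\le Ke^{\epsilon|s|}e^{\kappa'(t-s)}$.

Choose $0<\kappa<\kappa'<2\kappa<\chi$ with $\kappa'$ not an exponent, and $2\epsilon<2\kappa-\kappa'$. Then $\zeta_t=\sum_{s\le0}\mathcal G(t,s)b'_{s-1}$ solves the recursion and satisfies $|\zeta_t|\le Ke^{\kappa't}|b|_{2\kappa}$. By Lemma~\ref{lem:lp}, $F$ is not detectable.

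\emph{Step 5: condition (c).} By Lemma~\ref{lem:cycle}, it suffices to find a growing cycle. If the law of $\omega_0$ under $\mu$ has an atom, a typical sequence visits it infinitely often. Two sufficiently distant visits then give a growing cycle. This covers $n=1$, so let $n=2$ and assume there are no atoms.

By Lemma~\ref{lem:rank} with $T=1$, the set
\[
\mathcal M=\{(z,\omega):C(z)\omega=0,\ A(z)\omega\ne0\}
\]
is an analytic manifold of dimension $d+1-p\ge2$. Consider the maps $\phi_1=\omega$ and $\phi_2=A(z)\omega$ from $\mathcal M$ to the projective line. Where $(\phi_1,\phi_2)$ is not a submersion, there are unit vectors $\xi\in\omega$ and $\psi\in\R^q$, and a vector $\xi'\ne0$ with $\psi^\top(\xi',0)=0$, such that
\[
J(z)\xi=(\xi',0),\qquad\psi^\top\partial_z(J(z)\xi)=0.
\]
The excess of this system is $(d+q+1)-(q+d)=1$. Almost surely, its solutions therefore cover no open subset of $\mathcal M$.

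The analytic function $\phi_2$ has only countably many critical values \cite{Soucek1972}. Cover its regular points by countably many connected product charts $(\phi_2,\nu)$. In each chart, the values of $\phi_2$ for which $\nu\mapsto\phi_1$ is constant form a discrete set. Otherwise $\partial_\nu\phi_1$ would vanish on the whole chart by analyticity, which we have just excluded.

Since there are no atoms, a typical sequence has $\omega_1$ outside all these countable sets. Thus $\phi_1$ is nonconstant on every connected neighborhood of $(z_0,\omega_0)$ in the fiber $\{\phi_2=\omega_1\}$. Choose such a neighborhood on which $z\in\operatorname{int}\Z$ and $|A(z)\omega|\ge\lambda_0/2$. Its image under $\phi_1$ contains a nontrivial interval $I$ with endpoint $\omega_0$.

Only countably many points in the support of a measure on the circle are endpoints of null intervals. Hence, for a typical sequence, $I$ has positive measure under the law of $\omega_0$. A typical sequence also visits every rational interval of positive measure infinitely often, so $\omega_T\in I$ for arbitrarily large $T$. For such a $T$, there is a step from $\omega_T$ to $\omega_1$ with gain at least $\lambda_0/2$. It closes $\omega_1,\dots,\omega_T$ to a cycle with gain at least $\frac12\prod_{t=0}^{T-1}\lambda_t$, which exceeds one for large $T$. \hfill$\blacksquare$

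\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}
\textbf{Proof:}
Take $W$, $\eta$, and $N_0$ from (iv). The true trajectory is feasible for the learned model with $\check w=w+f-f_N$ and $\check v=v+h-h_N$. Posterior variances lie between zero and the prior variances, so the weights are bounded above and below independently of $N$. Hence the optimal cost, evaluated with identity weights, is at most $K\mathcal J_t$, where
\begin{multline*}
\mathcal J_t=\eta^{M_t}|\hat x(t-M_t)-x(t-M_t)|^2\\
+\sum_{j=1}^{M_t}\eta^{j-1}\big(|\check w(t-j)|^2+|\check v(t-j)|^2\big).
\end{multline*}
Iterating (\ref{lyap}) for $F_N$ along the optimal and the true trajectory gives $|\hat x(t)-x(t)|^2\le K_1\mathcal J_t$, with $K_1\ge1$ independent of $N$ and $M$. Choose $M$ such that $\lambda^M\coloneqq K_1\eta^M<1$, and note that $\lambda\ge\eta$. Applying the estimate to consecutive windows and inserting $\check w$ and $\check v$ yields the bound. The last assertion follows from Lemma~\ref{lem:red}. \hfill$\blacksquare$

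\end{document}
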